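# How Many Observationally Equivalent Points Can a Locally Identified SVAR Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest number of observationally equivalent parameter points in a locally identified Structural Vector Autoregression (SVAR) with linear restrictions. For $n$ variables, Bacchiocchi and Kitagawa (2025) bound this number by $2^{n(n+1)/2}$. We show that the exact maximum is $2^nd_n$, where $d_n$ is an explicit determinant of size $(\pi/2)^{n(n-1)/2+O(n)}$. The maximum is attained on an open set of reduced-form parameters and, for $n\ge3$, by points that all satisfy the usual sign normalization. Exclusion restrictions alone produce the same exponential rate. Since $2^nd_n$ is the degree of the orthogonal group, we also obtain a proof of the conjecture of Brandt, Bruce, Brysiewicz, Krone and Robeva (2017) that $SO(n)$ has a totally real witness set for every $n$.

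## I. Introduction

Non-recursive restrictions, calibrated coefficients and restrictions across equations often identify an SVAR only locally. The likelihood then has several peaks of equal height, each with its own impulse responses. Inference has to account for all of them, so their number governs both the ambiguity left by the restrictions and the cost of computing the identified set. Proposition 4 of Bacchiocchi and Kitagawa (2025, henceforth BK) bounds this number by $2^n$ under triangular restrictions and by $2^{n(n+1)/2}$ in general. The second bound comes from Bézout's theorem and leaves open how many real solutions can occur.

This paper gives the exact maximum for every $n$. With five variables it is 768, against the bound 32,768. We also show that very large identified sets arise from ordinary zero restrictions on lagged variables.

The difficult part is to construct restrictions whose solutions are all real. We magnify the orthogonal group around its $2^n$ diagonal elements. In the limit it becomes $2^n$ copies of the graph of matrix inversion on unit triangular matrices, and we prove that no degree is lost. We then deform these copies simultaneously into real linear spaces, each of which contributes one real solution.

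### I.1 Related literature

Rubio-Ramírez, Waggoner and Zha (2010) give conditions for global identification. BK study the locally identified case, and we use their framework and rank condition.

Brandt et al. (2017) compute the degree of the complex orthogonal group. Our upper bound follows directly from their formula, and our main contribution is its attainment. Their Conjecture 7.1 asserts that $SO(n)$ has a *totally real witness set*, that is, a real affine subspace of complementary dimension meeting it in $\deg SO(n)$ real points. The closest result is due to Brysiewicz and Gesmundo (2026), who prove the case $n=4$ and leave $n\geq5$ open.

Several tools are borrowed. Obtaining real solutions from degenerations without multiplicities is the method of Sturmfels (1994) and Sottile (1997). The limit of the orthogonal group is a contraction in the sense of Inönü and Wigner (1953). The normal form in Lemma 1 is a version of those of Barannikov (1994) and Melnikov (2000), and Knutson (2005) uses the same group action on pairs of matrices. The use of torus-stable curves in Lemma 3 is standard for Schubert varieties. The constant $\pi/2$ also arises for related binomial determinants in Di Francesco and Zinn-Justin (2006).

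Section II sets out the model. Section III states the results and illustrates their geometry, and Section IV concludes. Appendices A and B develop the degenerations, and Appendix C proves the propositions.

## II. Econometric framework

Consider the Gaussian SVAR with $n\ge2$ variables

$$A_0y_t=a+\sum_{l=1}^pA_ly_{t-l}+\varepsilon_t,\qquad E(\varepsilon_t\varepsilon_t')=I_n .$$

The reduced-form parameter $\phi$ collects the intercept, the lag matrices $B_l=A_0^{-1}A_l$ and the covariance matrix $\Sigma=(A_0'A_0)^{-1}$. Let $\Sigma_{tr}$ be the Cholesky factor of $\Sigma$. The structures with reduced form $\phi$ are given by $A_0=Q'\Sigma_{tr}^{-1}$ and $A_l=A_0B_l$, where $Q=(q_1,\dots,q_n)$ ranges over the real orthogonal group $\mathcal O(n)$. Put $N=n(n-1)/2$. As in BK, equality restrictions take the general form

$$\mathbf F(\phi)\operatorname{vec}Q=\mathbf c.\tag{1}$$

**Definition 1 (Regular solution).** A solution $Q\in\mathcal O(n)$ of (1) is *regular* if no non-zero skew-symmetric $H$ satisfies $\mathbf F(\phi)\operatorname{vec}(QH)=0$. It is *normalized* if $A_0$ has a positive diagonal.

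Regularity is the rank condition under which BK state their bound. Define

$$d_n=\det\left[\binom{2n-2i-2j}{n-2i}\right]_{1\le i,j\le\lfloor n/2\rfloor}.$$

Brandt et al. (2017, Theorem 1.1 and Corollary 3.3) prove that the $N$-dimensional variety $\mathcal O(n,\mathbb C)=\{Q\in\mathbb C^{n\times n}:Q'Q=I_n\}$ satisfies

$$\deg\mathcal O(n,\mathbb C)=2^nd_n,\tag{2}$$

and that each of its two components has half this degree.

## III. The maximal number of observationally equivalent points

### III.1 General linear restrictions

**Proposition 1 (Exact maximum).**

*(i) For any restrictions of the form (1) and any $\phi$, there are at most $2^nd_n$ regular solutions.*

*(ii) There are $N$ linear restrictions on $A_0$ and a non-empty open set of covariance matrices $\Sigma$ on which there are exactly $2^nd_n$ solutions, all regular. If $n\ge3$, then $n$ of the restrictions can be taken to be $(A_0)_{jj}=1$, $j=1,\dots,n$, so that every solution is normalized.*

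*Proof.* See Appendix C.

The table compares the maximum with the earlier bound.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Bound of BK | 8 | 64 | 1,024 | 32,768 | 2,097,152 | 268,435,456 |
| Maximum $2^nd_n$ | 4 | 16 | 80 | 768 | 9,536 | 223,232 |

Proposition 1 settles the conjecture of Brandt et al. (2017).

**Corollary 1 (Totally real witness sets).** *For every $n\geq 2$, some real affine subspace of codimension $N$ meets $SO(n,\mathbb C)$ transversally in $\deg SO(n,\mathbb C)=2^{n-1}d_n$ points, all of them real.*

*Proof.* See Appendix C.

The bound of BK equals $2^n\cdot2^N$. The next result shows that the correct base in the second factor is $\pi/2$.

**Proposition 2 (Growth rate).** $\;2^{-\lfloor n/2\rfloor}(\pi/2)^N\le d_n\le(\pi/2)^N$.

*Proof.* See Appendix C.

### III.2 Exclusion restrictions

The restrictions constructed for Proposition 1 link several equations. Zero restrictions on single coefficients already give the same exponential rate.

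**Proposition 3 (Exclusion restrictions).**

*(i) If every restriction is homogeneous and involves one column of $Q$, there are at most $d_n$ normalized regular solutions.*

*(ii) Let $p\ge(n-1)/2$. There are $N$ restrictions, each setting one entry of $A_1,\dots,A_p$ to zero, with at least $d_n/n^{n-1}$ normalized regular solutions on a non-empty open set of stable reduced forms.*

*Proof.* See Appendix C.

With enough lags, the largest number of normalized regular solutions under exclusion restrictions is therefore $(\pi/2)^{N+O(n\log n)}$.

### III.3 The geometry of the construction

For $t\ne0$, describe $Q$ by its diagonal part $\Delta$ and the strictly upper triangular matrices

$$X_{ij}=t^{i-j}Q_{ij},\qquad Y_{ij}=t^{i-j}Q_{ji}\qquad(i<j).\tag{3}$$

Let $T=\operatorname{diag}(t,t^2,\dots,t^n)$, $U=TQT^{-1}$ and $V=TQ'T^{-1}$. The upper triangular parts of $U$ and $V$ are $\Delta+X$ and $\Delta+Y$. For $i>j$,

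$$U_{ij}=t^{2(i-j)}Y_{ji},\qquad V_{ij}=t^{2(i-j)}X_{ji}.$$

Thus $U$ and $V$ are polynomial in $(t,X,Y,\Delta)$ and are also defined at $t=0$. Write $x=(X,Y)$, let $\Lambda$ be an $N\times2N$ matrix, and consider the square system

$$(VU-I_n)_{ij}=0\quad(i\le j),\qquad\Lambda x=c.\tag{4}$$

For $t\neq0$, the first group of equations is equivalent to $Q'Q=I_n$. For real $t\ne0$, the nonsingular real solutions of (4) are then the regular solutions of $N$ linear restrictions on $Q$.

At $t=0$, the first group reads $(\Delta+Y)(\Delta+X)=I_n$. It says that $\Delta$ is one of the $2^n$ diagonal sign matrices $D$, and that $x$ lies in

$$\mathcal V_D=\{(X,Y):D+Y=(D+X)^{-1}\}.$$

The Jacobian of these equations in $(Y,\Delta)$ is invertible there. Indeed, the linearized diagonal equations force $d\Delta=0$, and the others then give $dY(D+X)=0$. Hence the nonsingular solutions of (4) at $t=0$ are the transversal intersections of the $\mathcal V_D$ with $\{\Lambda x=c\}$. By the implicit function theorem they persist for small $t$, and real ones stay real.

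For $n=3$ and $D=I_3$, the equations of $\mathcal V_D$ are

$$Y_{12}=-X_{12},\qquad Y_{23}=-X_{23},\qquad X_{13}+Y_{13}=X_{12}X_{23}.$$

Seen from far away, this quadric is the pair of linear spaces $X_{12}X_{23}=0$. Each contributes one real solution, and the eight sign matrices give sixteen in all. The appendices extend this picture to every $n$.

## IV. Conclusion

Under the rank condition, an SVAR with linear restrictions can have $2^nd_n$ observationally equivalent points and no more. An exhaustive algorithm must therefore return $(\pi/2)^{N+O(n)}$ points in the worst case, even after sign normalization. For exclusion restrictions we have determined the maximum only up to the factor $n^{n-1}$. Its exact value for a given allocation of zeros across equations is not settled here.

## References

Bacchiocchi, E. and T. Kitagawa (2025): "Locally- but not Globally-identified SVARs," arXiv:2504.01441.

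Barannikov, S. (1994): "The framed Morse complex and its invariants," *Advances in Soviet Mathematics*, 21.

Brandt, M., J. Bruce, T. Brysiewicz, R. Krone and E. Robeva (2017): "The degree of $SO(n,\mathbb C)$," in *Combinatorial Algebraic Geometry*, Springer, 229–246; arXiv:1701.03200.

Brysiewicz, T. and F. Gesmundo (2026): "Marvelous slices of orthogonal matrices," arXiv:2602.02668.

Di Francesco, P. and P. Zinn-Justin (2006): "Inhomogeneous model of crossing loops and multidegrees of some algebraic varieties," *Communications in Mathematical Physics*, 262.

Eisenbud, D. (1995): *Commutative Algebra with a View Toward Algebraic Geometry*, Springer.

Fulton, W. (1998): *Intersection Theory*, 2nd ed., Springer.

Inönü, E. and E. P. Wigner (1953): "On the contraction of groups and their representations," *Proceedings of the National Academy of Sciences*, 39.

Knutson, A. (2005): "Some schemes related to the commuting variety," *Journal of Algebraic Geometry*, 14.

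Melnikov, A. (2000): "$B$-orbits in solutions to the equation $X^2=0$ in triangular matrices," *Journal of Algebra*, 223.

Rubio-Ramírez, J., D. Waggoner and T. Zha (2010): "Structural vector autoregressions: Theory of identification and algorithms for inference," *Review of Economic Studies*, 77.

Sottile, F. (1997): "Enumerative geometry for real varieties," in *Algebraic Geometry, Santa Cruz 1995*, AMS.

Sturmfels, B. (1994): "On the number of real roots of a sparse polynomial system," *Fields Institute Communications*, 3.

Sturmfels, B. (1996): *Gröbner Bases and Convex Polytopes*, AMS.

## A. Appendix: Pairs of triangular matrices

Varieties are complex, and a variety is called real if it is defined by real equations. Let $E\cong\mathbb C^{2N}$ be the space of pairs $(X,Y)$ of strictly upper triangular matrices. List the coordinates $X_{ij},Y_{ij}$ as $x_1,\dots,x_{2N}$, with $j-i$ non-decreasing. *Block $j$* consists of the $n-1$ coordinates in column $j$ of $X$ and row $j$ of $Y$. Under (3), these come from $q_j$.

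The connected group $G$ of pairs $(a,b)$ of invertible upper triangular matrices acts on $E$ by

$$(X,Y)\mapsto(aXb^{-1},bYa^{-1}).$$

It preserves each subspace $\{x_1=\dots=x_k=0\}$ and the set $\mathcal C=\{XY=YX=0\}$.

Identify $(X,Y)$ with the operator $\partial$ on a space with basis $u_1,\dots,u_n,v_1,\dots,v_n$ given by

$$\partial v_j=\sum_iX_{ij}u_i,\qquad\partial u_j=\sum_iY_{ij}v_i.$$

Then $\mathcal C=\{\partial^2=0\}$, and $G$ acts by triangular changes of basis. A point of $\mathcal C$ is a *normal form* if $\partial$ maps some basis vectors, the *sources*, injectively to basis vectors, their *targets*, and maps all other basis vectors to zero. A basis vector of index at most $k$ is *free at time $k$* if it is neither a source nor the target of a source of index at most $k$.

**Lemma 1 (Normal form).** *Every $G$-orbit in $\mathcal C$ contains a normal form.*

*Proof.* Suppose $\partial$ is in normal form on the vectors of index less than $k$. Since $\partial^2=0$, the vector $\partial v_k$ is a combination of earlier targets and vectors free at time $k-1$. Subtract earlier sources from $v_k$ to remove the targets. If the remainder is non-zero, substitute it for the free vector of highest index that it involves. Treat $u_k$ in the same way. These changes are triangular and preserve the normal form already obtained. ∎

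So $\mathcal C$ has finitely many orbits. Every irreducible component of a closed $G$-stable subset of $\mathcal C$ is therefore the closure of the orbit of a normal form. We call such a set an *orbit closure*. It is real, and rescaling the targets shows that it is a cone.

Let $m=\lceil n/2\rceil$. Put $\mu_{m+1}=-2$ and $\mu_k=1$ for $k\ne m+1$. For an interval of integers $K\subset[1,n]$, let $\mu(K)=\sum_{k\in K}\mu_k$, which is non-zero when $|K|$ is even. Let $X_K,Y_K$ be the principal submatrices on $K$. Let $J$ be the ideal generated by the entries of $XY$ and $YX$ and, for every interval $K$, the minors of order $\lceil|K|/2\rceil$ of

- both $X_K$ and $Y_K$, if $|K|$ is odd;
- $Y_K$, if $|K|$ is even and $\mu(K)>0$;
- $X_K$, if $|K|$ is even and $\mu(K)<0$.

The zero set $\mathcal W$ of $J$ is $G$-stable. On $\mathcal W$, both $X_K$ and $Y_K$ have rank at most $|K|/2$. For even $|K|$ this follows from the odd case by deleting the last index, since the last row of each submatrix is zero. At least one of the two inequalities is strict, so

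$$\operatorname{rank}X_K+\operatorname{rank}Y_K<|K|\quad\text{for every interval }K.\tag{5}$$

**Lemma 2 (Dimension).** *We have $\dim\mathcal W\le N$. If $n\ge3$, no block vanishes identically on an $N$-dimensional component of $\mathcal W$.*

*Proof.* Fix a normal form $z\in\mathcal W$. At time $k$, the number of free $u$'s and the number of free $v$'s both equal

$$h_k=k-\#\{\text{sources of index}\le k\}.$$

Thus $h_0=0$, and $h_k-h_{k-1}=1-s_k$, where $s_k\in\{0,1,2\}$ is the number of sources of index $k$. Call $k$ a *descent* if $s_k=2$, and let $\kappa$ be the number of descents.

Given a source of index $k$, list by increasing index the vectors that are free at time $k-1$ and have the same letter as its target. The *position* of the source is the place of its target in this list. Its *depth* is $h_{k-1}$ minus its position. Let $\delta$ be the sum of all depths.

*Step 1: the dimension of the orbit.* Truncation maps the orbit of $(X_{[1,k]},Y_{[1,k]})$ equivariantly onto that of $(X_{[1,k-1]},Y_{[1,k-1]})$. Let $u_i$ be the target of $v_k$ in $z$, with $i=0$ if there is none. The condition

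$$\partial v_k\in\operatorname{im}X_{[1,k-1]}+\big(\ker Y_{[1,k-1]}\cap\operatorname{span}(u_1,\dots,u_i)\big)$$

is $G$-invariant, so it holds on the whole orbit. The dimension of this space is $\operatorname{rank}X_{[1,k-1]}$, plus the position of $v_k$ if $v_k$ is a source. The analogous statement holds for $u_k$, and the two ranks sum to $k-1-h_{k-1}$. The fibres of the truncation therefore have dimension at most

$$k-1-h_{k-1}(h_k-h_{k-1})-(\text{sum of the depths at index }k).$$

The product $h_{k-1}(h_k-h_{k-1})$ equals $\binom{h_k}2-\binom{h_{k-1}}2$, except at a descent, where it is smaller by one. Summing over $k$ gives

$$\dim Gz\le N+\kappa-\delta-\binom{h_n}2.\tag{6}$$

*Step 2: $\kappa\le\delta$.* Let $k$ be a descent and $\ell=h_k$. Let $i-1$ be the last time before $k$ with $h_{i-1}=\ell$. Then $h_j>\ell$ for $i\le j<k$, and $s_i=0$. The interval $K=[i,k]$ carries exactly $|K|$ sources. By (5), one of them has its target before $i$. Let $j\in(i,k]$ be its index.

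This target, and every vector preceding it in its list, was already free at time $i-1$. Hence

$$\text{position of the source}\le\ell<h_{j-1}.$$

There are exactly $\delta$ pairs (source, $\ell$) satisfying these inequalities. The pair determines $k$, which is the first time from $j$ onwards with $h_k=\ell$. So $\kappa\le\delta$, and (6) gives $\dim\mathcal W\le N$.

*Step 3: the blocks.* Let $n\ge3$ and $\dim Gz=N$. By (5) we have $h_n\ge1$, so (6) forces $h_n=1$ and $\delta=\kappa$. Suppose block $j$ vanishes on $Gz$. By $G$-stability, columns $1,\dots,j$ of $X$ and rows $j,\dots,n$ of $Y$ vanish. The two ranks sum to $n-1$, so $\operatorname{rank}X=n-j$ and $\operatorname{rank}Y=j-1$.

On $\mathcal W$ we have $\operatorname{rank}X\le n/2$ and $\operatorname{rank}Y<n/2$, using $\mu([1,n])=n-3>0$ when $n$ is even. Hence $j=m$. It follows that $v_1,\dots,v_m$ are not sources, that $v_{m+1}$ is a source, and that every target among the $v$'s has index less than $m$. In particular, $v_m$ stays free.

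Every descent $k$ thus exceeds $m$, and its source $u_k$ has positive depth. Since $\delta=\kappa$, all other sources have depth zero. If $u_m$ is a source, its target must then be $v_{m-1}$, so $Y_{m-1,m}=1$. Otherwise $u_m$ is free at time $m$ and must be the target of $v_{m+1}$, so $X_{m,m+1}=1$. Both coordinates belong to $J$, a contradiction. ∎

**Lemma 3 (Multiplicity one).**

*(i) The scheme defined by $J$ has multiplicity one along every component of $\mathcal W$.*

*(ii) Let $\mathcal Z\ne\{0\}$ be an orbit closure, and let $x_k$ be the first coordinate that does not vanish identically on it. Every component of the scheme $\mathcal Z\cap\{x_k=0\}$ is an orbit closure and has multiplicity one.*

*Proof.* A normal form $z=\partial$ partitions the basis into *classes*: the pairs consisting of a source and its target, and the remaining singletons. Let $\mathbb S\subset G$ be the torus that multiplies each class $\alpha$ by a scalar $\theta_\alpha$. It fixes $z$.

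Let $E_{\alpha\beta}\subset E$ consist of the operators that map class $\beta$ into the span of class $\alpha$ and vanish on the other classes. The torus acts on $E_{\alpha\beta}$ with weight $\theta_\alpha/\theta_\beta$. For $\alpha\ne\beta$ these weights are distinct, and two distinct ones are dependent only if they are mutually inverse. By strict triangularity, the trivial weight space $\bigoplus_\alpha E_{\alpha\alpha}$ consists of the operators supported on the non-zero entries of $z$. It is tangent to $Gz$, because the targets can be rescaled.

Let $\alpha\ne\beta$. We use two facts.

(a) Any $\xi\in E_{\alpha\beta}$ has $\xi^2=0$ and has at most one non-zero entry in each of its two matrices. This is because a class contains at most one $u$ and one $v$.

(b) The space $\{\xi\in E_{\alpha\beta}:\partial\xi+\xi\partial=0\}$ has dimension at most one. If $\beta=\{w\}$, then $\xi$ is determined by $\xi w$. The same holds if $\beta=\{w,\partial w\}$, since $\xi\partial w=-\partial\xi w$. In both cases $\xi w$ lies in the span of the at most one vector of $\alpha$ whose letter differs from that of $w$.

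*Part (i).* Let $\overline{Gz}$ be a component of $\mathcal W$, with $z$ a normal form. No other component contains $z$, so $\mathcal W$ coincides with $Gz$ near $z$. The generators of $J$ are weight vectors for $\mathbb S$. Hence the Zariski tangent space of the scheme at $z$ is the sum of its weight spaces.

Let $\xi\in E_{\alpha\beta}$, $\alpha\ne\beta$, be a tangent vector. By (a), every generator of $J$ is an affine function on the line $z+\mathbb C\xi$. Its value and derivative at $z$ are zero, so the line lies in $\mathcal W$. Thus $\xi$ is tangent to $Gz$. The tangent space of the scheme therefore equals that of the orbit, and the scheme is smooth at $z$.

*Part (ii).* The set $\mathcal Z\cap\{x_k=0\}$ is $G$-stable and has pure codimension one in $\mathcal Z$. Let $\overline{Gz}$ be a component, with $z$ a normal form. Choose an $\mathbb S$-stable complement $\mathcal N\subset E$ to the tangent space of $Gz$ at $z$. It has no trivial weight. Put

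$$\Gamma=\{\xi\in\mathcal N:z+\xi\in\mathcal Z\}.$$

Let $G_0\subset G$ be a complex submanifold through the identity, complementary to the stabilizer of $z$. The map $(g,\xi)\mapsto g(z+\xi)$ is a local analytic isomorphism from $G_0\times\mathcal N$ to $E$. It identifies $G_0\times\Gamma$ with $\mathcal Z$, and $G_0\times(\Gamma\cap\{x_k=0\})$ with $\mathcal Z\cap\{x_k=0\}$. So $\Gamma$ is a curve near $0$, and $x_k$ has an isolated zero on it.

Since $x_k(z)=0$, the $x_k$-axis lies in some $E_{\alpha\beta}$ with $\alpha\ne\beta$. Let $\Gamma_1$ be an irreducible component of $\Gamma$ through $0$, and take $\xi\in\Gamma_1$ with $x_k(\xi)\ne0$. The curve $\Gamma_1$ is $\mathbb S$-stable, so $\dim\mathbb S\xi\le1$. This forces $\xi=\xi_++\xi_-$ with $0\ne\xi_+\in E_{\alpha\beta}$ and $\xi_-\in E_{\beta\alpha}$. Then $\Gamma_1$ is the closure of $\{\lambda\xi_++\lambda^{-1}\xi_-:\lambda\neq0\}$. It contains $0$, so $\xi_-=0$ and $\Gamma_1=\mathbb C\xi$.

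As $z+\mathbb C\xi\subset\mathcal C$, we have $\partial\xi+\xi\partial=0$. By (b), only one such line exists. So near $0$ the curve $\Gamma$ is a single line, on which $x_k$ is a non-zero linear function. Hence $\mathcal Z$ is smooth at $z$ and transversal there to $\{x_k=0\}$. ∎

## B. Appendix: From the orthogonal group to linear spaces

A *scaling* is a family $\rho_\tau=\operatorname{diag}(\tau^{w_1},\dots,\tau^{w_{2N}})$ with integer exponents. The *limit* of a variety $\mathcal Y\subset E$ is the scheme-theoretic fibre at $\tau=0$ of the closure of $\{(\tau,\rho_\tau y):\tau\ne0,\ y\in\mathcal Y\}$. Its ideal is the initial ideal of $\mathcal Y$ for the weight $w$. We use two standard facts (Eisenbud, 1995, Chapter 15; Sturmfels, 1996, Proposition 1.13).

- The limit of a cone has the same dimension and degree as the cone.
- For any $\mathcal Y$ and all large integers $e$, the limit under $\tau^e\rho_\tau$ is obtained by passing first to the ideal of top-degree forms and then to its initial ideal for $w$. It has the same dimension and degree as $\mathcal Y$.

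We need the particular scaling

$$\rho^\mu_\tau(X,Y)=(M_\tau X,\;YM_\tau^{-1}),\qquad M_\tau=\operatorname{diag}(\tau^{-\mu_1},\dots,\tau^{-\mu_n}).$$

It preserves the equations $XY=YX=0$. Below, $R$ and $C$ are subsets of size $r=\lceil|K|/2\rceil$ of an interval $K$, with complements $\bar R,\bar C$ in $K$. For even $|K|$, this scaling turns the relation $\det Y_{\bar C,\bar R}=\pm\det X_{R,C}$ into

$$\det Y_{\bar C,\bar R}=\pm\tau^{\mu(K)}\det X_{R,C}.\tag{7}$$

The limit of (7) as $\tau\to0$ is the vanishing of the corresponding generator of $J$.

Write $\mathcal V=\mathcal V_{I_n}$, a smooth irreducible variety of dimension $N$. Each $\mathcal V_D$ is its image under $(X,Y)\mapsto(XD,DY)$. This map is given by an element of $G$ and commutes with all scalings.

**Lemma 4 (No degree is lost).** $\deg\mathcal V=d_n$.

*Proof.* Let $\mathcal W_1\subset\mathcal C$ be the cone on which, for all $K,R,C$,

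$$\det X_{R,C}=\det Y_{R,C}=0\quad(|K|\text{ odd}),\qquad(\det X_{R,C})^2=(\det Y_{\bar C,\bar R})^2\quad(|K|\text{ even}).$$

By (7), its limit under $\rho^\mu_\tau$ is supported in $\mathcal W$. Lemma 2 gives $\dim\mathcal W_1\le N$.

Let $\overline{\mathcal O}_t$ be the projective closure of $\mathcal O(n,\mathbb C)$ in the coordinates $[x_0:X:Y:\Delta]$, with $X,Y$ as in (3). We first find equations for $\overline{\mathcal O}_t$ that control its behaviour at infinity as $t\to0$.

Fix $K=[i,k]$, $R$ and $C$, and put $\epsilon=2r-|K|\in\{0,1\}$. Split the rows of $Q\in\mathcal O(n,\mathbb C)$ into $[1,i-1]\cup R$ and the rest. Split its columns into $C\cup[k+1,n]$ and the rest. This gives blocks

$$\begin{pmatrix}Q_1&Q_2\\ *&Q_3\end{pmatrix},\qquad Q_1Q_1'=I-Q_2Q_2',\qquad Q_3'Q_3=I-Q_2'Q_2.$$

The block $Q_2$ has $\epsilon$ more rows than columns. Hence

$$\det(I+\lambda Q_1Q_1')=(1+\lambda)^\epsilon\det(I+\lambda Q_3'Q_3).$$

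Let $\omega_r$ denote the sum of the squared minors of order $r$, with $\omega_0=1$. By the Cauchy–Binet formula, the coefficients of $\lambda^r$ give the homogeneous identity

$$\omega_r(Q_1)=\omega_r(Q_3)+\epsilon\,x_0^2\,\omega_{r-1}(Q_3).\tag{8}$$

Write $s(\cdot)$ for the sum of the elements of a set. Any minor of $Q$ satisfies

$$\det Q_{R_1,C_1}=t^{s(C_1)-s(R_1)}\det U_{R_1,C_1}=t^{s(R_1)-s(C_1)}\det V_{C_1,R_1}.$$

Use the first expression on the left of (8) and the second on the right. On the left, the smallest exponent is $s(C)-s(R)$, attained only at $(R_1,C_1)=(R,C)$. On the right it is the same number, $s(\bar R)-s(\bar C)$, attained only at $(\bar R,\bar C)$. When $\epsilon=1$, the minors of order $r$ of $Q_3$ exceed this exponent by at least $(k+1)-(i-1)$.

Dividing (8) by $t^{2s(C)-2s(R)}$ thus gives an equation of $\overline{\mathcal O}_t$ that is polynomial in $t$. At $t=0$ it reads

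$$(\det U_{R,C})^2=x_0^{2\epsilon}(\det V_{\bar C,\bar R})^2.\tag{9}$$

Applying the argument to $Q'$ gives (9) with $U$ and $V$ exchanged. We also have $UV=VU=x_0^2I_n$.

Choose a generic complex pair $(\Lambda,c)$. Then $\ker\Lambda\cap\mathcal W_1=\{0\}$, and $\{\Lambda x=c\}$ meets every $\mathcal V_D$ transversally in $\deg\mathcal V$ points. Consider a limit, as $t\to0$, of points of $\overline{\mathcal O}_t\cap\{\Lambda x=cx_0\}$. If it had $x_0=0$, then $UV=VU=0$ and (9) would give $\Delta=0$ and $x\in\mathcal W_1\cap\ker\Lambda$. All its coordinates would vanish, which is impossible.

Every such limit is therefore one of the $2^n\deg\mathcal V$ nonsingular solutions of (4) at $t=0$. By compactness of projective space and the implicit function theorem, for small $t\ne0$ the intersection consists of exactly $2^n\deg\mathcal V$ transversal points. Bézout's theorem and (2) complete the proof. ∎

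By a *transversal real solution* of $\Lambda x=c$ on an $N$-dimensional variety we mean a real solution that is a smooth point of the variety and at which $\Lambda$ is injective on the tangent space.

**Lemma 5 (Real solutions).** *There are sets $\Omega_1,\dots,\Omega_{d_n}$ of $N$ coordinates, not necessarily distinct, with the following properties.*

*(i) If $n\ge3$, each of them meets every block.*

*(ii) Let $\Lambda$ be a real $N\times2N$ matrix whose column submatrix $\Lambda_{\Omega_i}$ is invertible for $M$ indices $i$. Then there are a positive diagonal matrix $P$ and a positive vector $c$ such that $\Lambda Px=c$ has at least $M$ transversal real solutions on every $\mathcal V_D$.*

*Proof.* *Step 1: degeneration to orbit closures.* On $\mathcal V$, the matrices $I+X_K$ and $I+Y_K$ are mutually inverse and have determinant one. Jacobi's identity for complementary minors gives

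$$\det(I+X)_{R,C}=\pm\det(I+Y)_{\bar C,\bar R},$$

and likewise with $X$ and $Y$ exchanged. The ideal of top-degree forms of $\mathcal V$ therefore contains $\det X_{R,C}$ and $\det Y_{R,C}$ for odd $|K|$, and $\det X_{R,C}\mp\det Y_{\bar C,\bar R}$ for even $|K|$. It also contains the entries of $XY$ and $YX$.

By (7), for large $e$ the ideal of the limit of $\mathcal V$ under $\tau^e\rho_\tau^\mu$ contains $J$. The components of this limit have dimension $N$, so by Lemma 2 they are components of $\mathcal W$. They are thus orbit closures, and by Lemma 3(i) they have multiplicity one. By Lemma 4, their degrees sum to $d_n$. Since they are $G$-stable, the limit of every $\mathcal V_D$ has the same components, again with multiplicity one.

*Step 2: degeneration to coordinate subspaces.* For $k=1,\dots,2N$ in turn, apply the scaling $x_k\mapsto x_k/\tau$ to each variety in the current list, and replace the variety by the components of its limit. Repetitions in the list are kept.

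Before step $k$, each variety has the form $\mathbb C^\Omega\times\mathcal Z$. Here $\mathbb C^\Omega$ is the coordinate subspace for a set $\Omega\subset\{x_1,\dots,x_{k-1}\}$, and $\mathcal Z$ is an orbit closure on which $x_1,\dots,x_{k-1}$ vanish. If $x_k$ vanishes on $\mathcal Z$, nothing changes. Otherwise $x_k$ is not a zero divisor on $\mathcal Z$, and the limit is the scheme

$$\mathbb C^{\Omega\cup\{x_k\}}\times(\mathcal Z\cap\{x_k=0\}).$$

By Lemma 3(ii), its components have the required form and multiplicity one. The sum of the degrees is preserved, so the final list consists of $d_n$ coordinate subspaces $\mathbb C^{\Omega_i}$ of dimension $N$.

*Step 3: proof of (i).* The coordinates collected along a chain descending from $\mathcal Z$ are algebraically independent on $\mathcal Z$. This follows by induction on $\dim\mathcal Z$. A relation among them could be divided by the highest possible power of the first coordinate $x_k$. Setting $x_k=0$ would then give a non-zero relation on the next member of the chain.

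Now let $\mathcal Z$ be a component from Step 1, and let $n\geq3$. Rescaling $v_j$ preserves $\mathcal Z$ and changes only block $j$. By Lemma 2, it moves a generic point of $\mathcal Z$. Forgetting block $j$ therefore maps $\mathcal Z$ to a set of dimension less than $N$. Hence any $N$ algebraically independent coordinates on $\mathcal Z$ include one from block $j$.

*Step 4: proof of (ii).* Start with $c=(1,\dots,1)'$. Each of the $M$ subspaces with invertible $\Lambda_{\Omega_i}$ carries one transversal real solution. We undo the degenerations in reverse order.

Suppose that the limit of $\mathcal Y$ under $\rho_\tau$ has components $\mathcal Y_1,\dots,\mathcal Y_l$, and that $\Lambda x=c$ has $\nu_i$ transversal real solutions on $\mathcal Y_i$. All multiplicities are one, so the singular locus of the limit scheme has dimension less than $N$. Move $c$ slightly off the image of this locus under $\Lambda$. The solutions persist, and they are now distinct smooth points of the limit scheme.

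Let $y$ be one of them. The total space of the degeneration is real and irreducible of dimension $N+1$. Choose $N$ real polynomials in $(\tau,x)$ that vanish on it and have independent $x$-differentials at $(0,y)$. Near $(0,y)$, their zero set is a complex manifold of dimension $N+1$, so it coincides with the total space. Apply the implicit function theorem to these equations together with $\Lambda x=c$. For small $\tau>0$, it gives a transversal real solution on $\rho_\tau\mathcal Y$ near $y$.

Thus $\Lambda\rho_\tau x=c$ has at least $\sum_i\nu_i$ transversal real solutions on $\mathcal Y$. Each step uses one scaling for finitely many varieties, so the same $c$ and $\tau$ serve them all. This includes the last step, which returns to all the $\mathcal V_D$. Take $P$ to be the product of the scalings used. ∎

## C. Appendix: Proofs

### Proof of Proposition 1: exact maximum

A regular solution is an isolated point of the intersection of $\mathcal O(n,\mathbb C)$ with the affine subspace (1). By the refined Bézout inequality (Fulton, 1998, Section 12.3), the number of such points is at most the degree (2). This proves (i).

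For (ii), first let $n\ge3$, so that $N\ge n$. Consider the real matrices $\Lambda$ whose $j$-th row is supported on block $j$ for $j=1,\dots,n$, the other rows being unrestricted. By Lemma 5(i), none of the polynomials $\det\Lambda_{\Omega_i}$ vanishes identically on this linear space. Choose $\Lambda$ in it with all $d_n$ determinants non-zero. For $n=2$, choose any $\Lambda$ with that property.

By Lemma 5(ii), system (4) with matrix $\Lambda P$ has at least $2^nd_n$ nonsingular real solutions at $t=0$. They persist for small $t>0$. Through (3), we obtain $N$ linear equations $L(Q)=c$ with at least $2^nd_n$ regular solutions in $\mathcal O(n)$.

For $n\ge3$, the first $n$ equations have the form $\sigma_j'q_j=c_j>0$. Perturb the $\sigma_j$ slightly so that $S=(\sigma_1,\dots,\sigma_n)$ is invertible. For $n=2$, put $S=I_2$. By Sard's theorem, we may also perturb $c$ to a regular value of $L$ on $\mathcal O(n)$. Every solution is then regular, and by (i) there are exactly $2^nd_n$. For $n\ge3$, rescale the first $n$ equations, and $S$ with them, so that $c_1=\dots=c_n=1$.

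Set $\Sigma=(S'S)^{-1}$. The map $Q\mapsto A_0=Q'S$ parametrizes the matrices $A_0$ compatible with $\Sigma$. It differs from the Cholesky parametrization by a fixed orthogonal factor, which does not affect regularity. Our equations become the linear restrictions

$$L\big((A_0S^{-1})'\big)=c.$$

For $n\ge3$, the first $n$ of them are $(A_0)_{jj}=1$. Keep these restrictions fixed. By compactness of $\mathcal O(n)$ and the implicit function theorem, every nearby $\Sigma$ gives the same number of solutions, all regular. ∎

### Proof of Corollary 1: totally real witness sets

Each component of $\mathcal O(n,\mathbb C)$ has degree $2^{n-1}d_n$, so each contains exactly half of the regular solutions in Proposition 1(ii). These persist when the affine subspace is moved to a nearby generic real one. A generic subspace meets $SO(n,\mathbb C)$ transversally in exactly $2^{n-1}d_n$ points, so all of them are real. ∎

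### Proof of Proposition 2: growth rate

Let $a_i=n-2i$ and $w(x)=\frac12e^{-|x|}$. For even $k$ we have $\int x^kw=k!$. Hence $d_n$ is the Gram determinant of the functions $x^{a_i}/a_i!$ in $L^2(w)$. Let $\gamma_a(w)$ be the minimum of $\int f^2w$ over monic polynomials $f$ of degree $a$. Since $w$ is even, Gram–Schmidt orthogonalization gives

$$d_n=\prod_{i=1}^{\lfloor n/2\rfloor}\frac{\gamma_{a_i}(w)}{(a_i!)^2}.$$

The density $\frac12\operatorname{sech}(\pi y/2)$ has moment generating function $1/\cos\theta$. Define the monic Meixner–Pollaczek polynomials $f_a$ by

$$\Phi_z(y)=(1+z^2)^{-1/2}e^{y\arctan z}=\sum_{a\ge0}f_a(y)\frac{z^a}{a!}.$$

Under this density, the addition formula for the cosine gives $E[\Phi_z\Phi_\zeta]=1/(1-z\zeta)$ for small $z,\zeta$. So the $f_a$ are orthogonal, with squared norms $(a!)^2$. For $w_0(x)=\frac12\operatorname{sech}x$, the substitution $x=\pi y/2$ then yields

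$$\gamma_a(w_0)=(\pi/2)^{2a+1}(a!)^2.$$

Finally, $w_0/2\le w\le w_0$ implies $\gamma_a(w_0)/2\le\gamma_a(w)\le\gamma_a(w_0)$. Since $\sum_i(2a_i+1)=N$, the bounds follow. ∎

### Proof of Proposition 3: exclusion restrictions

Under the assumptions of (i), the $2^n$ column sign changes act freely on the regular solutions. Each orbit contains at most one normalized solution, so (i) follows from Proposition 1(i).

For (ii), associate with each $\Omega_i$ the vector counting its elements in the $n$ blocks. The entries lie in $\{0,\dots,n-1\}$ and sum to $N$, so at most $n^{n-1}$ vectors occur. Some vector $(f_1,\dots,f_n)$ therefore occurs for $M\ge d_n/n^{n-1}$ indices $i$. Choose $\Lambda$ generically among the matrices with $f_j$ rows supported on block $j$ for every $j$. Then $\Lambda_{\Omega_i}$ is invertible for these $M$ indices.

By Lemma 5(ii), system (4) with matrix $\Lambda P$ has at least $M$ nonsingular real solutions at $t=0$ with $\Delta=I_n$. If row $k$ is supported on block $j(k)$, replace its right-hand side $c_k$ by $c_k\Delta_{j(k)j(k)}$. The solutions remain nonsingular, because $\Delta$ is constant on $\mathcal V\times\{I_n\}$. For small $t>0$, we obtain $N$ homogeneous equations

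$$b_k'q_{j(k)}=0,\qquad k=1,\dots,N,$$

with at least $M$ regular solutions close to $I_n$.

Take $\Sigma=I_n$. Since $np\ge N$, we can let $N$ columns of $(B_1,\dots,B_p)$ be $\eta b_1,\dots,\eta b_N$ and set the others to zero. For small $\eta>0$ this VAR is stable. Because $A_l=Q'B_l$, each equation sets one entry of one $A_l$ to zero. The solutions are normalized, since $A_0=Q'$ is close to $I_n$. By the implicit function theorem they persist, and stay regular and normalized, on a neighbourhood of this reduced form. ∎
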